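# The price of a biased first stage in sparse transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage transfer learning (TL) corrects a source estimate by a shrinkage estimate of the source–target difference. Abba, Williams and Reich (2024) proposed a horseshoe correction and concluded from simulations that the source estimate must be unbiased. We ask what is lost when nothing is known about the source estimate except its mean squared error. For $p$ normal means of which $q$ differ between tasks, we find three terms of the minimax risk, uniformly in the accuracy of the source. The first two terms are the same as for a Gaussian sample mean. The third is different, and assuming unbiasedness does not improve it. A horseshoe posterior mean attains all three terms. Thresholding rules, including the Lasso and lava, miss the second term by a factor that can be arbitrarily large. Finally, we construct a mixture of horseshoe rules that attains all three terms without knowing the sparsity or the source accuracy, and that improves on the target sample mean at every parameter value.

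## 1 Introduction

Source data are often unavailable to the analyst of a target task, who receives only a fitted parameter vector. This vector is rarely a sample mean. It has usually been penalized, thresholded or stopped early, so the distribution of its error is unknown even when its overall accuracy has been reported.

In Abba, Williams and Reich (2024), hereafter AWR, a horseshoe (HS) prior is placed on the difference between target and source means. The risk is bounded there when the first stage is the source sample mean. Much larger errors are reported in simulations with a James–Stein (JS) first stage, and they are attributed to bias. This raises the question studied here: is a source estimate worth what its mean squared error (MSE) says, or does the form of its error matter?

We show that the form of the error first enters the minimax risk in the third term, which we compute. A given method can be far more sensitive. Thresholding rules can be badly hurt by a bias, whereas the HS rule is protected by a pointwise bound on its unbiased risk estimate.

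When the source parameter is known exactly, the problem is that of sparse normal means. Its minimax risk is asymptotic to $2q\log(p/q)$ (Donoho et al., 1992), and finer expansions go back to Johnstone (1994). The HS rule is shown to attain the rate in van der Pas et al. (2014) and the constant in Ghosh and Chakrabarti (2015). Higher-order comparisons of such priors are made in Han (2026). A Gaussian first-stage error leads to the limited translation rules of Efron and Morris (1971); see also Bickel (1983) and, for TL, Wycoff et al. (2025). Without sparsity, possibly biased estimates are incorporated safely in Green and Strawderman (1991) and Wang and Lin (2026). Rates for sparse corrections are given in Takada and Fujisawa (2020), Bastani (2021) and Li et al. (2022).

The closest work is the lava estimator of Chernozhukov et al. (2017), because a sparse difference plus an arbitrary source error is a sum of a sparse and a dense signal. The risk of lava is computed there. To our knowledge, the minimax risk of that model was not known beyond first order. Exponential weighting (Leung and Barron, 2006; Dalalyan and Salmon, 2012) gives bounds with a sparse term of at least $4q\log(p/q)$. We show that optimally tuned lava gives $2q\log(p/q)$, and that the minimax value is $2kq\log(p/q)$, where $k\le1$ is the source's share of the total precision.

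Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 returns to the simulations of AWR, and Section 5 concludes.

## 2 Statistical model

Let $\beta_1,\beta_2\in\mathbb R^p$ be the source and target means, and let $\delta:=\beta_2-\beta_1$. The target sample mean is $\overline Y_2\sim\mathrm{Normal}(\beta_2,\sigma^2I_p/n_2)$ with $\sigma$ known. We choose units so that $\sigma^2/n_2=1$. The first stage is a random vector $\hat\beta_1$ with error $e:=\hat\beta_1-\beta_1$. Then
$$Z:=\overline Y_2-\hat\beta_1=\theta+\xi,\qquad \theta:=\delta-e,\qquad \xi\sim\mathrm{Normal}(0,I_p).$$
We write $pv$ for a bound on the MSE of the first stage, and set
$$k:=1/(1+v).$$
For the mean of $n_1$ source observations, which is the MLE, $e\sim\mathrm{Normal}(0,vI_p)$ with $v=n_2/n_1$ and $k=n_1/(n_1+n_2)$.

The estimators we construct have the form $\hat\beta_2=\overline Y_2-h(Z)$. If $\hat\beta_1$ is independent of the target data, the identity of Stein (1981), applied given $\hat\beta_1$, yields
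$$\mathbb E\|\hat\beta_2-\beta_2\|^2=p+\mathbb E\,\mathcal U[h](Z),\qquad \mathcal U[h]:=\|h\|^2-2\operatorname{div}h. \tag{1}$$

### 2.1 Known sparsity and source accuracy

Consider an observation $z$ with unit variance and an HS prior with global scale $\tau$. The posterior mean is $z\,\mathbb E[u\mid z]$, where $u\in(0,1)$ has density proportional to
$$u^{-1/2}g(u)\,e^{-(1-u)z^2/2},\qquad g(u):=\frac1{\tau^2+(1-\tau^2)u}. \tag{2}$$
Let $\psi_\tau(z):=z\,\mathbb E[1-u\mid z]$ be the amount of shrinkage. It acts coordinatewise on vectors. The estimator of AWR, with scale $\sigma_n\ge1$, is
$$\hat\beta_2^{AWR}:=\overline Y_2-\sigma_n\psi_\tau(Z/\sigma_n).$$
Their choice is $\sigma_n^2=1+v$. With this choice we also define the pooled version
$$\hat\beta_2^{HS}:=k\hat\beta_2^{AWR}+(1-k)\overline Y_2=\overline Y_2-\sqrt k\,\psi_\tau(\sqrt k\,Z).$$
This is the posterior mean of $\beta_2$ when $\beta_1$ has a flat prior and the first stage is treated as if it were the MLE.

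### 2.2 Unknown sparsity and source accuracy

Let $p\ge2000$ and $\epsilon:=(\log p)^{-1/2}$. The grid $\mathcal G$ of candidate sparsities consists of those $r\in\{0\}\cup\{\lfloor(1+\epsilon)^i\rfloor:i\ge0\}$ for which $r+1\le p/2000$. For $r\in\mathcal G$, put
$$\tau_r:=\frac{r+1}p,\qquad\lambda_r:=\sqrt{2\log(1/\tau_r)},\qquad P_r:=(1+\epsilon)\big[r\{(\lambda_r+1)^2+280\}+13\big].$$
The range of the grid ensures that $P_r\le p/2$. Let $T_r(x)$ be the sum of the $p-r$ smallest values of $x_j^2$, and define
$$K_r(x):=\frac{p-P_r}{T_r(x)},\qquad w_r(x):=\frac{K_r(x)^\gamma}{\sum_{r'\in\mathcal G}K_{r'}(x)^\gamma},\qquad\gamma:=\frac{p\sqrt\epsilon}4.$$
Thus $K_r$ estimates $k$ after trimming $r$ coordinates, with a penalty of the type studied in Abramovich et al. (2006). With $G$ a gamma variable of shape $p$ and mean one, the adaptive estimator is
$$\hat\beta_2^{AD}:=\overline Y_2-\sum_{r\in\mathcal G}w_r(Z)\,\mathbb E_G\Big[\sqrt{K_r(Z)G}\;\psi_{\tau_r}\big(\sqrt{K_r(Z)G}\,Z\big)\Big]. \tag{3}$$

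## 3 Theoretical properties

Proofs are collected in Appendix A.1. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The results rest on the following property of $U_\tau:=\psi_\tau^2-2\psi_\tau'$.

**Lemma 1.** *Let $0<\tau\le1/3$ and $\lambda=\sqrt{2\log(1/\tau)}$. Then $\psi_\tau$ and $\psi_\tau'$ are bounded, and*

*(a) $U_\tau(z)\le z^2-2+4\tau$ for every $z$;*

*(b) $\max\{U_\tau(z),\psi_\tau(z)^2\}\le270$ for $|z|\ge\lambda+1$.*

Complete shrinkage, $\psi(z)=z$, gives exactly $z^2-2$. Part (a) says that the HS rule is never more than $4\tau$ worse. Because this holds at every $z$, it can be averaged over any first-stage error.

We use the following assumptions.

- (A1) The first stage $\hat\beta_1$ is independent of the target data.
- (A2) $\|\delta\|_0\le q$, where $1\le q\le p/3$.
- (A3) $\mathbb E\|\hat\beta_1-\beta_1\|^2\le pv$, where $v\ge0$.

Write $L:=\log(p/q)$. The first result extends the risk bound of AWR to every first stage, with no condition on the size of the nonzero differences.

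**Theorem 2.** *Under (A1) and (A2), for $\tau=q/p$ and any $\sigma_n\ge1$,*
$$\mathbb E\|\hat\beta_2^{AWR}-\beta_2\|^2\le\mathbb E\|\hat\beta_1-\beta_1\|^2+\sigma_n^2\,q\,(2L+C\sqrt L).$$

Next we define three minimax risks. In each, the infimum is over all functions of $(\hat\beta_1,\overline Y_2)$. The supremum is over $\beta_1\in\mathbb R^p$, over $\delta$ satisfying (A2), and over a class of laws for $e$, with (A1) in force.

- For $R_{\rm MLE}$, the class is the single law $\mathrm{Normal}(0,vI_p)$.
- For $R_{\rm unb}$, it consists of all laws with mean zero that satisfy (A3).
- For $R_{\rm all}$, it consists of all laws that satisfy (A3).

For $0<\omega\le1$, let
$$\rho(\omega):=2L-2\sqrt{2\omega L\log L}.$$

**Theorem 3.** *Uniformly in $v\ge0$ and $1\le q\le p/3$,*
$$R_{\rm MLE}=p(1-k)+kq\{\rho(1)+O(\sqrt L)\}, \tag{4}$$
$$R_{\rm all}=p(1-k)+kq\{\rho(k)+O(\sqrt L)\}, \tag{5}$$
*and (5) also holds for $R_{\rm unb}$. The estimator $\hat\beta_2^{HS}$ with $\tau=q/p$ attains all three expansions.*

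The term $p(1-k)$ is the risk of pooling two identical tasks. Expansion (4) is a rescaled form of the ordinary sparse problem and serves as the benchmark. The new statement is (5). Subtracting the two gives the price of not knowing the form of the source error:
$$R_{\rm all}-R_{\rm MLE}=2k(1-\sqrt k)\,q\sqrt{2L\log L}+O(kq\sqrt L).$$
This is of smaller order than the cost $2kqL$ of the sparse differences. Requiring unbiasedness recovers none of its leading term.

Nonrandom errors are just as difficult, which gives the minimax risk of the sparse plus dense model.

**Corollary 4.** *Fix $v>0$ and let $\sqrt p\le q=o(p)$. The minimax risk for estimating $\theta$ from $\mathrm{Normal}(\theta,I_p)$ over $\{\delta-e:\|\delta\|_0\le q,\ \|e\|^2\le pv\}$ satisfies (5), with a constant depending on $v$.*

We now turn to other second stages. A *thresholding rule* has coordinates $\overline Y_{2j}-h(Z_j)$, where for some $b\in(0,1]$ and $x_0>0$,
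$$h(x)=bx\ \text{ for }|x|\le x_0,\qquad|h(x)|\le bx_0\ \text{ for all }x.$$
The class contains soft, hard, SCAD and MCP thresholding of $Z$, with any pooling weight. In particular, it contains lava. The rule may depend on $p$, $q$ and $v$.

**Theorem 5.** *Fix $v>0$ and let $q/p\to0$.*

*(a) With the MLE as first stage, a soft thresholding rule has maximum risk $p(1-k)+2kqL\{1+o(1)\}$.*

*(b) Suppose a thresholding rule has maximum risk at most $p(1-k)+2\alpha qL\{1+o(1)\}$ with the MLE as first stage, for a constant $\alpha>0$. Then there is a nonrandom $e$ with $\|e\|^2=pv$ for which its risk at $\delta=0$ is at least*
$$p(1-k)+p\,(q/p)^{\alpha+o(1)}.$$

*(c) The smallest maximum risk of a thresholding rule under (A1)–(A3) is $p(1-k)+2qL\{1+o(1)\}$.*

The warning of AWR is therefore correct for thresholding. Take $k=1/2$ and a thresholding rule tuned optimally for the MLE. A bias with the same MSE raises its excess risk from order $qL$ to at least $q(p/q)^{1/2-o(1)}$. Retuning removes the power of $p/q$, but leaves the sparse term too large by the factor $1/k$. The HS rule needs no retuning.

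The last result removes the need to know $q$ and $v$.

**Theorem 6.** *Let $p\ge2000$. Under (A1) alone, $\mathbb E\|\hat\beta_2^{AD}-\beta_2\|^2<p$. For every pair $(q,v)$ for which (A2) and (A3) also hold,*
$$\mathbb E\|\hat\beta_2^{AD}-\beta_2\|^2\le p(1-k)+kq\{\rho(k)+C\sqrt L\}.$$
*If $e\sim\mathrm{Normal}(0,vI_p)$, the same bound holds with $\rho(1)$ in place of $\rho(k)$.*

The minimax risk from the target data alone is $p$, so the first assertion rules out negative transfer relative to that benchmark. Estimators that dominate the sample mean while exploiting structure are given in George (1986) and Zhou and Hwang (2005). Theorem 6 shows that this protection, together with adaptation to $q$ and $v$, costs none of the three terms.

## 4 The simulation study revisited

We have not run new simulations, but one reported result can be checked by hand. For $p=n_1=100$ and $n_2=1$, Table 2 of AWR gives an MSE per coordinate of $7.67$ when JS is used in both stages.

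Their JS second stage has $h(Z)=bZ/\|Z\|^2$ with $b=(p-2)\sigma_n^2$. By (1), its risk is
$$p-b\{2(p-2)-b\}\,\mathbb E\|Z\|^{-2}.$$
Here $\sigma_n^2=1.01$, so the MSE per coordinate is below one for every first stage satisfying (A1). First-stage bias therefore cannot explain that entry. The HS entries in the same table use hyperpriors on $\tau$ and $\sigma$, which Theorem 2 does not cover.

## 5 Discussion

To the accuracy of the first two terms of the minimax risk, a source estimate is worth what its MSE says, and an HS second stage extracts that value. The results also cover a combination of the two settings of AWR. If the difference is a sparse vector plus a vector of bounded norm, the second part can be absorbed into $e$.

For fixed $v>0$ and $q=o(p)$, all the differences described here are of lower order than the pooled risk $p(1-k)$. We have assumed a known target variance. The estimator (3) is not a posterior mean, and its numerical constants were chosen to simplify the proof. We do not know whether a fully Bayesian treatment of $(\tau,v)$ attains (5), or what replaces (5) in regression with a general design.

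## References

Abba, M. A., Williams, J. P. and Reich, B. J. (2024). A Bayesian shrinkage estimator for transfer learning. arXiv:2403.17321.

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Sci.* 67.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.

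Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14.

Ghosh, P. and Chakrabarti, A. (2015). Asymptotic minimaxity, optimal posterior concentration and asymptotic Bayes optimality of horseshoe-type priors under sparsity. arXiv:1510.01307.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86.

Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

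Johnstone, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* 22.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression. *J. R. Stat. Soc. B* 84.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Takada, M. and Fujisawa, H. (2020). Transfer learning via $\ell_1$ regularization. arXiv:2006.14845.

van der Pas, S., Kleijn, B. and van der Vaart, A. (2014). The horseshoe estimator: Posterior concentration around nearly black vectors. *Electron. J. Stat.* 8.

van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electron. J. Stat.* 11.

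Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Wycoff, N., Arab, A. and Singh, L. O. (2025). Formal Bayesian transfer learning via the total risk prior. arXiv:2507.23768.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33.

## Appendix A.1: Proofs

**Proof of Lemma 1.** Expectations in this proof are under (2). Let $\bar u:=\mathbb Eu$. Differentiation gives $\psi_\tau'=1-\bar u-z^2\operatorname{Var}(u)$, and so
$$U_\tau(z)=z^2-2-z^2\bar u^2-2s(z),\qquad s(z):=z^2\,\mathbb E[u(1-u)]-\bar u.$$
The function $u^{1/2}(1-u)g(u)e^{uz^2/2}$ vanishes at $u=0$ and $u=1$. Integrating its derivative, and using $ug'/g=\tau^2g-1$, gives
$$s(z)=1-2\,\mathbb E[\tau^2(1-u)g(u)].$$
The integrand decreases in $u$, and (2) has an increasing likelihood ratio in $z^2$. Hence $s(z)\ge s(0)$. (The function $s$ is the score for $\log\tau$, whose monotonicity is also used in van der Pas et al., 2017.)

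We have $1\le g(u)\le\min(\tau^{-2},u^{-1})$, and $g(u)\ge1/(2\tau^2)$ for $u\le\tau^2$. Thus
$$-s(0)=\frac{\int_0^1u^{1/2}g(u)\,du}{\int_0^1u^{-1/2}g(u)\,du}\le\frac2{1/\tau}=2\tau,$$
which proves (a).

Both $U_\tau$ and $\psi_\tau^2$ are at most $2z^2\mathbb E(1-u)^2$. Let $|z|\ge\lambda+1$, so that $|z|\ge2$. The integral of (2) is at least $z^{-2}$. Split the integral of $(1-u)^2$ times (2) into the ranges $u\le2/z^2$, $2/z^2<u\le1/2$ and $u>1/2$. The three parts are at most
$$4\tau^{-1}e^{1-z^2/2},\qquad\sqrt2\,|z|e^{-z^2/4},\qquad 16\cdot2^{3/2}z^{-6}.$$
Since $\tau^{-1}e^{-z^2/2}\le e^{1/2-|z|}$,
$$2z^2\mathbb E(1-u)^2\le36z^4e^{-|z|}+2\sqrt2\,|z|^5e^{-z^2/4}+91z^{-2}\le169+74+23.$$
This proves (b). It also shows that $z^2\mathbb E(1-u)^2$ is bounded on $\mathbb R$, and hence so are $\psi_\tau$ and $\psi_\tau'$. ∎

From now on, $S$ is a set of $q$ indices containing the support of $\delta$, $\zeta$ is standard normal with density $\phi$, and
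$$\lambda:=\sqrt{2L},\qquad a:=\sqrt{2\log\lambda}.$$
Uniformly in $\omega\le1$, we have $\lambda^2-2\sqrt\omega\,\lambda a=\rho(\omega)+O(\lambda)$.

**Proof of Theorem 2.** With $z=Z_j/\sigma_n$, coordinate $j$ contributes to (1) the expectation of
$$1+U_\tau(z)+(\sigma_n^2-1)\psi_\tau(z)^2.$$
By Lemma 1(a) and $\psi_\tau^2\le z^2$, this expression is at most $Z_j^2-1+4\tau$. For $j\notin S$ the latter has mean $\mathbb Ee_j^2+4\tau$. For $j\in S$, Lemma 1 bounds the expression by $1+\sigma_n^2\{(\lambda+1)^2+270\}$. Summing over $j$ gives the result. ∎

**Lemma 7.** *Fix $D\ge1$. Let $V(z):=z^2$ for $|z|\le\lambda+D$, and $V(z):=47\lambda^2/48$ otherwise. For all $\mu\in\mathbb R$ and $\omega>0$,*
$$\mathbb EV(\mu+\sqrt\omega\,\zeta)\le\lambda^2-2\min(1,\sqrt\omega)\,\lambda a+C_D\lambda.$$

**Proof of Lemma 7.** The case $\omega>1$ follows from the case $\omega=1$ by conditioning on part of the noise. Let $\omega\le1$.

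If $|\mu|\le\lambda+D-\sqrt\omega(a-1)$, then $V(z)\le z^2$ bounds the expectation by $\mu^2+1$. This has the stated form because $a^2=O(\lambda)$.

Otherwise, $|\mu+\sqrt\omega\zeta|>\lambda+D$ with probability at least
$$P(\zeta>a-1)\ge\tfrac12\phi(a-\tfrac12)\ge ce^{a/2}/\lambda.$$
The expectation is then at most $(\lambda+D)^2-c\lambda e^{a/2}/48\le\lambda^2-2\lambda a+C_D\lambda$. ∎

For the lower bound we use independent blocks with one spike each, as in Johnstone (2019), but give the spike a smaller variance than the other coordinates. Write $\mathcal I(z):=\mathbb E\|\nabla\log f(z)\|^2$ for the Fisher information of a vector $z$ with density $f$.

**Lemma 8.** *Let $\lambda$ be sufficiently large, $m:=\lfloor p/q\rfloor$, $1/\log\lambda\le\omega\le1$ and $\mu:=\lambda-1-\sqrt\omega\,a$. Draw $J$ uniformly from $\{1,\dots,m\}$. Given $J$, let $z_1,\dots,z_m$ be independent, with $z_J\sim\mathrm{Normal}(\mu,\omega)$ and the others standard normal. Then*
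$$\mathcal I(z)\le m-\lambda^2+2\sqrt\omega\,\lambda a+C\lambda.$$

**Proof of Lemma 8.** Let $\ell$ be the density ratio of $\mathrm{Normal}(\mu,\omega)$ to $\mathrm{Normal}(0,1)$, and let $d(x):=(\log\ell)'(x)=x-(x-\mu)/\omega$. The posterior probabilities of $J$ are $\pi_j=\ell(z_j)/\sum_i\ell(z_i)$, and $-\partial_j\log f=z_j-\pi_jd(z_j)$. Therefore
$$\mathcal I(z)=\mathbb E\|z\|^2-2\mathbb E[z_Jd(z_J)]+\mathbb E[\pi_Jd(z_J)^2]=m+1-\omega-\mu^2+\mathbb E[\pi_Jd(z_J)^2].$$
It remains to show that the last term is $O(\lambda)$.

Write $z_J=\mu+\sqrt\omega\zeta$, so that $d(z_J)^2\le2\lambda^2+2\zeta^2/\omega$. The event $\zeta>a$ contributes at most $2\lambda^2e^{-a^2/2}+2/\omega=O(\lambda)$.

On the event $\zeta\le a$ we have $z_J\le\lambda-1$. The function $d$ is nonincreasing, and $d(\lambda)>0$ for large $\lambda$, so $\ell$ increases on $(-\infty,\lambda]$. Hence $\pi_J\le1/(1+N)$, where $N$ counts the other coordinates in $[\lambda-1,\lambda]$. This count is binomial and independent of $\zeta$, with success probability at least $\phi(\lambda-1/2)/2$. Since $m\ge e^{\lambda^2/2}/2$,
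$$\mathbb E\frac1{1+N}\le\frac2{m\,\phi(\lambda-1/2)}\le Ce^{-\lambda/2}.$$
This event therefore contributes $O(1)$. ∎

**Proof of Theorem 3.** *Upper bounds.* With $z:=\sqrt kZ$, the risk of $\hat\beta_2^{HS}$ is $p+k\sum_j\mathbb EU_\tau(z_j)$. By Lemma 1(a) and (A3),
$$\sum_{j\notin S}\mathbb EU_\tau(z_j)\le kp(1+v)-2(p-q)+4q=-p+6q.$$
For $j\in S$, Lemma 1 gives $U_\tau\le V+270$ with $D=1$. Given $e$, the variable $z_j$ is normal with variance $k$, so Lemma 7 gives $\mathbb EU_\tau(z_j)\le\rho(k)+C\lambda$. For the MLE, $z_j$ is unconditionally normal with variance one, and the bound is $\rho(1)+C\lambda$.

*Lower bounds.* Take a prior on $\delta$ and on the law of $e$ under which $\theta$ is square integrable. Independently, let $\beta_1\sim\mathrm{Normal}(0,AI_p)$. Since $\beta_2=\hat\beta_1+\theta$, the Bayes risk equals that of estimating $\theta$ from $(Z,\hat\beta_1)$.

As $A\to\infty$, the total variation distance between the laws of $(\theta,Z,\beta_1+e)$ and $(\theta,Z,\beta_1)$ tends to zero. For bounded $\theta$, the Bayes risk therefore tends to that of estimating $\theta$ from $Z$ alone. The same follows for square integrable $\theta$ by truncation in $L^2$. By the identity of Brown (1971), this limit is
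$$\mathbb E\|\theta-\mathbb E[\theta\mid Z]\|^2=p-\mathcal I(Z)=p-k\,\mathcal I(z).$$

The choice $\delta=0$, $e\sim\mathrm{Normal}(0,vI_p)$ gives $p(1-k)$. This suffices when $L$ is bounded.

For large $L$, let $\omega\in[k,1]$ satisfy the condition of Lemma 8, and form $q$ disjoint blocks of size $m$. Independently in each block, choose one coordinate uniformly, and there set $\delta_j=\mu/\sqrt k$ and $e_j\sim\mathrm{Normal}(0,\omega/k-1)$. At every other coordinate set $\delta_j=0$ and $e_j\sim\mathrm{Normal}(0,v)$. Take the errors to be independent given the chosen coordinates.

Given $\delta$, the error has mean zero and satisfies (A3), because $0\le\omega/k-1\le v$. The blocks of $z$ have the law in Lemma 8, and Fisher information adds over independent components. The Bayes risk is thus at least
$$p(1-k)+kq(\lambda^2-2\sqrt\omega\,\lambda a-C\lambda).$$
For $\omega=1$ the first stage is the MLE, which proves (4). For $\omega=\max(k,1/\log\lambda)$ we have $\sqrt\omega\,a\le\sqrt k\,a+\sqrt2$. This proves the lower bound in (5) for $R_{\rm unb}$, and $R_{\rm unb}\le R_{\rm all}$. ∎

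**Proof of Corollary 4.** The upper bound follows from Theorem 3 with nonrandom $e$. For the lower bound, use the last prior with $v$ replaced by $v\{1-10\sqrt{(\log p)/p}\}$. This changes the bound by $O(\sqrt{p\log p})$, which is $O(q\sqrt L)$ because $q\ge\sqrt p$.

A chi-squared tail bound gives $P(\|e\|^2>pv)\le p^{-12}$. Condition the prior on the complementary event. The conditioned prior is supported in the parameter set and in a ball of radius $O(\sqrt p)$, so its Bayes rule has norm $O(\sqrt p)$. Under the original prior, $\mathbb E\|\theta\|^4=O(p^2)$. By the Cauchy–Schwarz inequality, the risk of that rule under the original prior exceeds the conditioned Bayes risk by at most $o(1)$. The conditioned Bayes risk therefore obeys the same lower bound. ∎

**Proof of Theorem 5.** We use $\mathbb E(|\zeta|-\lambda)_+^2\le e^{-\lambda^2/2}=q/p$. Also, by (1), soft thresholding at $\lambda$ has risk at most $1+\lambda^2$ under unit noise.

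(a) Let $h(x)$ be $kx$ clipped to $[-\sqrt k\lambda,\sqrt k\lambda]$. For the MLE, $\sqrt kZ_j\sim\mathrm{Normal}(\sqrt k\delta_j,1)$. By (1), coordinate $j$ has risk $1-k$ plus $k$ times the risk of soft thresholding at $\lambda$ with mean $\sqrt k\delta_j$. The total is at most $p(1-k)+kq(\lambda^2+2)$. The matching lower bound is (4).

(b) Put $t:=bx_0$. For the MLE, a coordinate with $\delta_j=0$ has risk
$$1-k+\mathbb E\{h(Z_j)-kZ_j\}^2,\qquad Z_j\sim\mathrm{Normal}(0,1+v).$$
The hypothesis at $\delta=0$ forces the last expectation to zero. Since $|h|\le t$, it follows that $t\to\infty$. Then $x_0\to\infty$ and $b\to k$.

Now set $q$ entries of $\delta$ equal to $x_0-\sqrt t$. At such an entry, with probability tending to one, both $|Z_j-\delta_j|$ and $|\xi_j|$ are at most $\sqrt t$. The error $|\xi_j-h(Z_j)|$ is then at least $t-3\sqrt t$. The risk is thus at least $(p-q)(1-k)+qt^2\{1-o(1)\}$, and so
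$$t^2\le\{2\alpha+o(1)\}L.$$

Let $M:=(1-b)x_0=x_0-t$, which is of order $t$, and let $d(x):=bx-h(x)$. For nonrandom $\theta_j$, the error is $\{(1-b)Z_j-\theta_j\}+d(Z_j)$. If $|\theta_j|\le M$, both summands have the sign of $Z_j$ whenever $d(Z_j)\ne0$. The risk of the coordinate is then at least
$$(1-b)^2+b^2\theta_j^2+\mathbb Ed(Z_j)^2.$$
At $\theta_j=M$, the last term is at least $b^2\mathbb E(\zeta-t)_+^2\ge b^2\phi(t+2)$.

Take $\delta=0$. Give $\theta=-e$ exactly $\lfloor pv/M^2\rfloor$ entries equal to $M$, one entry in $[0,M)$ and zeros elsewhere, so that $\|e\|^2=pv$. Since $(1-b)^2+b^2v\ge1-k$, the risk is at least
$$p(1-k)+\lfloor pv/M^2\rfloor b^2\phi(t+2)\ge p(1-k)+pe^{-\{\alpha+o(1)\}L}.$$

(c) For $\alpha<1$, the excess risk in (b) is of larger order than $qL$. Applying this along subsequences gives the lower bound.

For the upper bound, let $h(x)$ be $kx$ clipped to $[-\lambda,\lambda]$, and let $d:=kZ_j-h(Z_j)$. When $d>0$, the squared error exceeds that of the linear rule $h(x)=kx$ by
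$$d\{2(\xi_j-\lambda)-d\}\le(\xi_j-\lambda)_+^2.$$
The case $d<0$ is symmetric. The coordinates outside $S$ therefore contribute at most $p(1-k)^2+k^2pv+q=p(1-k)+q$. By (1), each coordinate in $S$ contributes at most $1+\lambda^2$. ∎

**Proof of Theorem 6.** Write (3) as $\overline Y_2-h(Z)$. Let $K:=\max_rK_r$, let $\mathbb E_w$ denote averaging over $r$ with weights $w_r$, and put
$$\eta:=(p/\gamma)\log(2|\mathcal G|).$$
Then $2\eta<p$. Since $|\mathcal G|\le C(\log p)^{3/2}$, we also have $\eta\le C_1\sqrt{\log p}$ for an absolute constant $C_1$.

Let $\bar r:=\max\mathcal G$. The field $h$ is locally Lipschitz off $\{T_{\bar r}=0\}$, a finite union of subspaces of codimension greater than two. Both $\|h\|^2$ and the derivatives of $h$ are bounded by a constant depending on $p$ times $1/T_{\bar r}$. The expectation of $1/T_{\bar r}(Z)$ is bounded uniformly in $\theta$. Hence (1) applies.

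*Step 1: a pointwise bound.* Consider a mixture $h=\int h_\alpha W_\alpha\,d\alpha$ with probability weights $W_\alpha(x)$. Since $\int\nabla W_\alpha\,d\alpha=0$,
$$\begin{aligned}\mathcal U[h]&=\int\big\{\mathcal U[h_\alpha]-\|h_\alpha-h\|^2-2(h_\alpha-h)^{T}\nabla\log W_\alpha\big\}W_\alpha\,d\alpha\\&\le\int\big\{\mathcal U[h_\alpha]+\|\nabla\log W_\alpha\|^2\big\}W_\alpha\,d\alpha.\end{aligned} \tag{6}$$
The identity is that of Leung and Barron (2006), and the inequality is a form of IMS localization (Cycon et al., 1987). We apply it with $\alpha=(r,s)$ and $h_{r,s}(x):=\sqrt s\,\psi_{\tau_r}(\sqrt s\,x)$, where $r$ has weights $w_r$ and $s=K_rG$.

Let $N_r(s)$ be the smaller of $r$ and $\#\{j:sx_j^2>(\lambda_r+1)^2\}$, and let $Q_r:=r\{(\lambda_r+1)^2+276\}+4$. Apply Lemma 1(a) to the $p-r$ smallest coordinates, and both parts of Lemma 1 to the others. This gives
$$\mathcal U[h_{r,s}]\le s\{sT_r-2p+Q_r-\lambda_r^2N_r(s)\}.$$
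We have $\mathbb EG^2=1+1/p$ and $P(G\ge1)\ge1/3$. The average of this bound over $G$ is therefore at most
$$-K_r\{p+P_r-Q_r-1+\lambda_r^2N_r(K_r)/3\}.$$

For the gradient term in (6), note that almost everywhere $\nabla T_r^{T}\nabla T_{r'}=4T_{r'}$ when $r\le r'$. The gamma density has score $p(G-1)\nabla\log K_r$. This has mean zero given $r$, and it contributes $4p/T_r\le8K_r$. The weights $w_r$ contribute
$$4\gamma^2\sum_{r<r'}w_rw_{r'}\Big(\frac1{T_{r'}}-\frac1{T_r}\Big)\le\frac{p\epsilon}4\,\mathbb E_w(K-K_r)+\frac\epsilon2\,\mathbb E_w(K_rP_r).$$
Here we used $1/T_r\ge K_r/p$ and $1/T_{r'}\le K/p+2K_{r'}P_{r'}/p^2$.

The definition of $P_r$ gives $(1-\epsilon/2)P_r-Q_r-9\ge r$. Moreover, $w_r\le(K_r/K)^\gamma$ gives
$$\mathbb E_w(K-K_r)\le K\,\mathbb E_w\log(K/K_r)\le\frac K\gamma\,\mathbb E_w\log(1/w_r)\le\frac{K\eta}p.$$
Combining these bounds,
$$\mathcal U[h]\le-(p-2\eta)K-\mathbb E_w(K_rB_r),\qquad B_r:=r+\lambda_r^2N_r(K_r)/3. \tag{7}$$
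The right side is negative, which proves the first assertion. It also proves the other assertions when $L$ is bounded, by enlarging $C$. From now on, $\lambda$ exceeds a sufficiently large absolute constant.

*Step 2: comparison with the true support.* Let $D\ge4$ be an absolute constant, fixed in Step 3. Define
$$\hat k:=\frac p{\|x_{S^c}\|^2},\qquad z_j:=\sqrt{\hat k}\,x_j,$$
$$N:=\#\{j\in S:|z_j|>\lambda+D\},\qquad H:=\sum_{j\in S}z_j^2\,1\{|z_j|\le\lambda+D\}.$$
Choose $n\in\mathcal G$ with $N\le n\le(1+\epsilon)N$. If $N=0$, then $P_n\le26$. If $N\ge1$, then $\lambda_n^2\le\lambda^2+2\log(q/N)$ and $\epsilon\lambda_n\le\sqrt2$, so $P_n\le N\lambda^2+CN\{\lambda+\log(q/N)\}$. Consequently, with constants that do not depend on $D$,
$$P_n\le N\lambda^2+Cq\lambda,\qquad\text{and}\qquad P_n\le N\lambda^2+C_2N\lambda\quad\text{if }N>q/\lambda. \tag{8}$$

Since $\hat kT_n\le p+H$, we have $K\ge K_n\ge\hat k\{1-(P_n+H)/p\}$. Considering $q\le\sqrt p$ and $q>\sqrt p$ separately shows that $\max(q,\lambda)\ge\sqrt{\log p}$. Hence $\eta\le C_1q\lambda$, and
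$$(p-2\eta)K\ge\hat k\,(p-H-N\lambda^2-Cq\lambda). \tag{9}$$

*Step 3: the gain from large coordinates.* Call $r$ *good* if $K_r\ge Ke^{-\eta/p}$. Every other index has weight at most $1/(2|\mathcal G|)$, so the good indices have total weight at least $1/2$. For good $r$,
$$K_r\ge\hat k(1-Cq\lambda^2/p)\ge\hat k(1-1/\lambda).$$
Each of the $N$ large coordinates then satisfies
$$K_rx_j^2>(\lambda+D-2)^2. \tag{10}$$

Set $D:=C_1+C_2+4$, and suppose that $N>q/\lambda$. We claim that every good $r$ exceeds $N/2$. If a good $r$ were at most $N/2$, then $P_r\ge r\lambda^2$, and (10) would give
$$K_rT_n\le p-P_r-(N-r)(\lambda+D-2)^2\le p-N\lambda^2-(D-2)N\lambda.$$
By (8) and $N\lambda\ge\max(q,\lambda)\ge\sqrt{\log p}$, the right side is less than $p-P_n-\eta$. Thus $K_r/K_n<1-\eta/p$, which contradicts goodness.

For good $r$ we therefore have $r>q/(2\lambda)$, so $\lambda_r\le\lambda+1$. Then (10) gives $N_r(K_r)\ge N/2$. If $\lambda_r^2\ge\lambda^2/2$, it follows that $B_r\ge\lambda^2N/12$. If $\lambda_r^2<\lambda^2/2$, then $r+1>qe^{\lambda^2/4}$, and $B_r\ge r\ge\lambda^2N/4$. Since $K_r\ge\hat k/2$ for good $r$, we obtain
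$$\mathbb E_w(K_rB_r)\ge\hat k\,(\lambda^2N/48-q\lambda).$$
This inequality is trivially true when $N\le q/\lambda$. Together with (7) and (9), it yields
$$\mathcal U[h](x)\le\hat k\Big\{-p+\sum_{j\in S}V(z_j)+Cq\lambda\Big\}, \tag{11}$$
where $V$ is the function in Lemma 7.

*Step 4: averaging.* Put $x=Z$ and $y:=k/\hat k$. By (A3), $\mathbb Ey\le1$. For a general first stage, condition on $(e,Z_{S^c})$ and let $\omega:=k$. For the MLE, condition on $Z_{S^c}$ alone and let $\omega:=1$. In both cases, each $z_j$ with $j\in S$ is conditionally normal with variance $\omega/y$. Lemma 7 and (11) give
$$\mathbb E\,\mathcal U[h](Z)\le-k\,\mathbb E\big[y^{-1}\{A+B\min(1,y^{-1/2})\}\big],$$
where $A:=p-q\lambda^2-Cq\lambda\ge p/2$ and $B:=2\sqrt\omega\,q\lambda a$.

Let $\chi^2:=\mathbb E[(y-1)^2/y]$. Then $\mathbb Ey^{-1}\ge1+\chi^2$, and
$$\mathbb E[y^{-1}(1-y^{-1/2})_+]\le\mathbb E\big[|y-1|/\sqrt y\big]\le\chi.$$
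It follows that
$$\mathbb E\big[y^{-1}\{A+B\min(1,y^{-1/2})\}\big]\ge(A+B)(1+\chi^2)-B\chi\ge A+B-\frac{B^2}{4A}.$$
Finally, $B^2/A\le8q\lambda^2a^2e^{-\lambda^2/2}=O(q\lambda)$. By (1), the risk is at most
$$p(1-k)+kq(\lambda^2-2\sqrt\omega\,\lambda a+C\lambda),$$
which proves both bounds. ∎

## Appendix A.2: Computational details

No posterior sampling is needed. The function $\psi_\tau$ is a ratio of one-dimensional integrals. One sort of $Z_1^2,\dots,Z_p^2$ gives every $T_r$, $K_r$ and $w_r$. The estimator (3) then requires one integral over $G$ for each coordinate and each of the $O\{(\log p)^{3/2}\}$ grid points.
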